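# A Pointwise Proof of the Information-Theoretic Bound for Unsupervised Domain Adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short, self-contained proof of the main generalization bound of Wang & Mao (2023) for unsupervised domain adaptation (UDA), with the same hypothesis and constants. We integrate the inequality $1+u\le e^u$ at an exponent read off from the bound to be proved. No variational formula is quoted, no parameter is optimized, and unbounded losses need no truncation. The same inequality also gives a direct proof of their bound for noisy gradient methods. The underlying change of measure is known. Compared with the shortest argument we know for the case without domain shift, due to Hellström & Durisi (2020), the saving is one step.

## 1 Introduction

This paper revisits generalization in *unsupervised domain adaptation*. A learner receives labelled data from a source distribution $\mu$ and unlabelled data from a target distribution $\mu'$, and is judged by its risk under $\mu'$.

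Wang & Mao (2023) study two errors in this setting. The population-to-population (PP) error compares the two population risks of a fixed hypothesis. The expected empirical-to-population (EP) error compares the target risk of an algorithm's output with its source training risk. Their main result, Theorem 5.1 of that paper, bounds the EP error by a disintegrated mutual information term plus a term in $\mathrm{D_{KL}}(\mu\|\mu')$. Both of their regularizers are motivated by it. Its proof quotes the Donsker–Varadhan formula and optimizes over a family of test functions.

We prove the theorem from the definitions and $1+u\le e^u$. To show that a normalized gap $\Delta$ satisfies $|\Delta|\le c$, we use the subgaussian hypothesis at the exponents $\pm c$ themselves. This gives $c|\Delta|\le c^2$, and it remains to divide by $c$. We then deduce the PP bound and the bound for noisy gradient methods. For the latter, a second use of the same inequality replaces all the chain-rule and data-processing steps of the original proof.

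The original proof of the main theorem is already short, and our improvement is modest. We offer a shorter and more elementary proof, but we have not found one based on a new principle. Remark 4.2 makes the comparison precise.

## 2 Related Work

**Domain Adaptation.** Classical bounds control the target risk through a discrepancy between the domains (Ben-David et al., 2010), for which Nguyen et al. (2022) take the KL divergence. The closest precursors of the main theorem are Wu et al. (2020, Corollary 2) and Masiha et al. (2021, Theorem 5). Both involve $\sqrt{I(W;Z_i)+\mathrm{D_{KL}}(\mu\|\mu')}$, without conditioning on target inputs. One can deduce the main theorem by fixing a target input and quoting the result of Wu et al., but this leaves the whole difficulty inside the citation. We use none of these results.

**Information-Theoretic Generalization Bounds.** Mutual information bounds go back to Russo & Zou (2016) and Xu & Raginsky (2017). The individual-sample form is due to Bu et al. (2019), and the disintegrated form to Negrea et al. (2019). Behind them is the duality between subgaussianity and transportation inequalities (Bobkov & Götze, 1999; Boucheron et al., 2013, Chapter 4).

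The closest earlier proof is that of Hellström & Durisi (2020, Theorem 1 and Corollary 1), who credit Catoni (2007) for the approach. For $\mu=\mu'$, they subtract the information density inside an exponential, change measure, apply Jensen's inequality and optimize the exponent. Our cancellation of the density is the same as theirs. The scalar inequality we use is the Fenchel–Young inequality behind the KL representation of Nguyen et al. (2010). It is known to lose nothing against Donsker–Varadhan once the test function is suitably shifted (see Agrawal & Horel, 2020).

For noisy gradient methods, the stepwise analysis is due to Pensia et al. (2018). Comparison with a trajectory driven by population gradients appears in Neu et al. (2021, Appendix B), and general reference gradients appear in Wang & Mao (2022).

## 3 Preliminary

All spaces are standard Borel, all functions are measurable, and logarithms are natural. Let $\mu,\mu'$ be distributions on $\mathcal Z=\mathcal X\times\mathcal Y$, and let $P_{X'}$ be the input marginal of $\mu'$. The samples $S=(Z_1,\dots,Z_n)\sim\mu^{\otimes n}$ and $S'=(X'_1,\dots,X'_m)\sim P_{X'}^{\otimes m}$ are independent. An algorithm is a kernel $P_{W|S,S'}$ whose output $W$ indexes a predictor $f_W$. The test point $Z'\sim\mu'$ is independent of $(S,S',W)$.

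For a nonnegative loss $\ell$ and $z=(x,y)$, write $L(w,z)=\ell(f_w(x),y)$ and
$$
R_{\mu}(w)=\int L(w,z)\,\mu(dz),\qquad R_S(w)=\frac1n\sum_{i=1}^nL(w,Z_i).
$$
The EP and PP errors are, respectively,
$$
\mathrm{Err}=\mathbb E\,[R_{\mu'}(W)-R_S(W)],\qquad \widetilde{\mathrm{Err}}(w)=R_{\mu'}(w)-R_\mu(w).
$$

**Definition 3.1 (Subgaussianity).** An integrable random variable $V$ is $R$-subgaussian if $\mathbb E e^{t(V-\mathbb EV)}\le e^{t^2R^2/2}$ for every $t\in\mathbb R$.

**Definition 3.2 (KL Divergence).** $\mathrm{D_{KL}}(P\|Q)=\mathbb E_P\log\frac{dP}{dQ}$ if $P\ll Q$, and it is $+\infty$ otherwise.

Since $s\log s\ge-1/e$, the negative part of $\log\frac{dP}{dQ}$ is $P$-integrable. A finite divergence therefore means that the density exists and its logarithm is $P$-integrable. A term containing an infinite divergence is read as $+\infty$.

Given an index $j$, let $P^x$ and $\mathbb E^x$ refer to the experiment in which $X'_j$ is set to $x$ and everything else is drawn as before. This is conditioning on $X'_j=x$. Under $P^x$ we still have $S\sim\mu^{\otimes n}$, and $Z'\sim\mu'$ is still independent of $W$.

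**Definition 3.3 (Disintegrated Mutual Information).** $I^x(W;Z_i)=\mathrm{D_{KL}}(P^x_{W,Z_i}\|P^x_W\otimes\mu)$. Its value at $x=X'_j$ is written $I^{X'_j}(W;Z_i)$.

## 4 Upper Bound for EP Generalization Error

We now state the main theorem. Its proof is in Appendix A.1.

**Theorem 4.1** (Wang & Mao, 2023, Theorem 5.1). *Suppose that $L(W,Z')$ is $R$-subgaussian given $X'_j=x$, for every $j$ and $x$. Then*
$$
|\mathrm{Err}|\le\frac1{nm}\sum_{j=1}^m\sum_{i=1}^n\mathbb E_{X'_j}\sqrt{2R^2I^{X'_j}(W;Z_i)}+\sqrt{2R^2\mathrm{D_{KL}}(\mu\|\mu')}.\tag{1}
$$

**Remark 4.1.** We prove, for each $j$, the sharper inequality
$$
|\mathrm{Err}|\le\frac1n\sum_{i=1}^n\mathbb E_{X'_j}\sqrt{2R^2\big(I^{X'_j}(W;Z_i)+\mathrm{D_{KL}}(\mu\|\mu')\big)}.\tag{2}
$$
Its average over $j$ also appears inside the original proof.

**Remark 4.2.** The original proof has four ingredients:

1. the Donsker–Varadhan formula, quoted for bounded functions and applied to a possibly unbounded loss;
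2. an optimization over a real parameter;
3. the splitting of a log-density into two terms;
4. averaging over $i$, $j$ and $X'_j$.

We keep the last two, which are bookkeeping. The first two are replaced by the pointwise inequality (4), which also proves that the training loss is conditionally integrable.

The argument of Hellström & Durisi can be adapted to this setting, and that adaptation would also avoid the first ingredient. Our only gain over it is that the exponent is fixed beforehand. There is then no quadratic to optimize, and the gap need not be known to be finite before the exponent is chosen.

## 5 Applications

### 5.1 Upper Bound for PP Generalization Error

An algorithm that ignores its data has zero mutual information. This gives the PP bound.

**Corollary 5.1** (Wang & Mao, 2023, Theorem 4.1). *If $L(w,Z)$ is $R$-subgaussian for $Z\sim\mu$, then $|\widetilde{\mathrm{Err}}(w)|\le\sqrt{2R^2\mathrm{D_{KL}}(\mu'\|\mu)}$.*

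For such algorithms the hypothesis of Theorem 4.1 is also necessary. This is the converse direction of the duality of Bobkov & Götze (1999).

**Proposition 5.1.** *Fix $\mu'$ and $w$ with $R_{\mu'}(w)<\infty$. If (1) holds for the algorithm $W\equiv w$ and every source distribution $\mu$, then $L(w,Z')$ is $R$-subgaussian.*

**Remark 5.1.** For constant algorithms, Theorem 4.1 is thus exactly the subgaussian transportation inequality. Every proof of the theorem must establish that inequality. This indicates, though it does not formally limit, how much further simplification one can expect.

### 5.2 Noisy Gradient Methods

Consider $W=W_T\in\mathbb R^d$, where
$$
W_t=W_{t-1}-\eta_tG_t+N_t,\qquad G_t=g(W_{t-1},Z_{B_t},X'_{B_t}),\qquad t=1,\dots,T.
$$
The initialization and the mini-batch indices $(W_0,B_1,\dots,B_T)$ are independent of the data. The noises $N_t\sim\mathcal N(0,\sigma_t^2\mathrm I_d)$, with $\sigma_t>0$, are independent of each other and of all these variables. Put $C=(S',W_0,B_1,\dots,B_T)$.

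**Theorem 5.1.** *Under the hypothesis of Theorem 4.1, for any reference gradients of the form $H_t=h_t(W_{t-1},C)$,*
$$
|\mathrm{Err}|\le\sqrt{\frac{R^2}{n}\sum_{t=1}^T\frac{\eta_t^2}{\sigma_t^2}\,\mathbb E\|G_t-H_t\|^2+2R^2\mathrm{D_{KL}}(\mu\|\mu')}.\tag{3}
$$

Taking $H_t=\mathbb E_{Z_{B_t}}[G_t]$ and splitting the square root gives Theorem 5.3 of Wang & Mao (2023).

**Remark 5.2.** The original proof enlarges the conditioning from $X'_j$ to $S'$ and passes from the individual $Z_i$ to $S$. It then unrolls the iteration by data processing and the chain rule, and applies the variational formula for mutual information at each step. We instead compare the product of the individual-sample densities with one Gaussian likelihood ratio. Testing against such a product is a standard way to prove superadditivity of relative entropy. Combined with a reference trajectory as in Neu et al. (2021), it performs all these steps at once.

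## 6 Conclusion

The main bound of Wang and Mao follows by integrating $1+u\le e^u$, with the normalized bound itself as the exponent. Their PP bound is a special case, and their gradient bound needs one more use of the same inequality. The mechanism remains the classical change of measure, but no information-theoretic theorem has to be quoted.

# Appendix

## A Proofs and Additional Discussion for Section 4

### A.1 Proof of Theorem 4.1

*Proof.* Fix $i,j,x$ such that $I=I^x(W;Z_i)$ and $D=\mathrm{D_{KL}}(\mu\|\mu')$ are finite, and suppose first that $R>0$. Put $\nu=P^x_W$ and $b=\mathbb E^xL(W,Z')$. Under $P^x$, the pair $(W,Z')$ has law $\nu\otimes\mu'$. With respect to this law, $(W,Z_i)$ has density
$$
r(w,z)=\frac{dP^x_{W,Z_i}}{d(\nu\otimes\mu)}(w,z)\cdot\frac{d\mu}{d\mu'}(z).
$$
Let $\rho=r(W,Z_i)$ and $U=(L(W,Z_i)-b)/R$. Then $\rho>0$ almost surely, and $\mathbb E^x\log\rho=I+D$ by the definitions of $I$ and $D$.

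Take any $c>\sqrt{2(I+D)}$. The inequality $1+u\le e^u$ at $u=\pm cU-c^2/2-\log\rho$ reads
$$
\pm cU\;\le\;\frac{c^2}{2}+\log\rho+\frac{e^{\pm cU-c^2/2}}{\rho}-1.\tag{4}
$$
Division by $\rho$ cancels the density, so subgaussianity at $t=\pm c/R$ gives
$$
\mathbb E^x\,\frac{e^{\pm cU-c^2/2}}{\rho}=\int_{\{r>0\}}e^{\pm c(L-b)/R-c^2/2}\,d(\nu\otimes\mu')\le1.
$$
Thus the right side of (4) is integrable for both signs. Hence so is $U$, and
$$
c\,|\mathbb E^xU|\le\frac{c^2}{2}+I+D\le c^2.
$$
Dividing by $c$ and letting $c\downarrow\sqrt{2(I+D)}$, we obtain
$$
\big|\mathbb E^x[R_{\mu'}(W)-L(W,Z_i)]\big|\le\sqrt{2R^2(I+D)}.\tag{5}
$$
Inequality (5) extends to $R=0$ by letting $R\downarrow0$, and it is trivial when $I+D=\infty$.

The average of $\mathbb E^x[R_{\mu'}(W)-L(W,Z_i)]$ over $i$ and $x\sim P_{X'}$ is $\mathrm{Err}$, so (5) gives (2). Using $\sqrt{I+D}\le\sqrt I+\sqrt D$ and averaging over $j$ gives (1). ∎

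### A.2 Additional Discussion on the Existence of Err

Like the original statement, Theorem 4.1 takes for granted that the expectation defining $\mathrm{Err}$ exists. This is automatic when the right side of (2) is finite.

To see this, repeat the argument with $c=1+\sqrt{2(I+D)}$ and $u=c|U|-c^2/2-\log(2\rho)$. Since $e^{|s|}\le e^s+e^{-s}$, we again have $\mathbb E^xe^u\le1$, and hence
$$
\mathbb E^x|L(W,Z_i)-b|\le R(c+\log2).
$$
Also $\mathbb E^x|R_{\mu'}(W)-b|\le\mathbb E^x|L(W,Z')-b|\le R$, because an $R$-subgaussian variable has variance at most $R^2$. Both bounds are integrable in $x$, so $R_{\mu'}(W)-R_S(W)$ is integrable.

## B Proofs for Section 5

### B.1 Proof of Corollary 5.1

*Proof.* Apply Theorem 4.1 to $W\equiv w$ with the roles of $\mu$ and $\mu'$ exchanged. The mutual information terms vanish, and the EP error equals $-\widetilde{\mathrm{Err}}(w)$. ∎

### B.2 Proof of Proposition 5.1

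*Proof.* Let $v(z)=L(w,z)-R_{\mu'}(w)$ and fix $t\in\mathbb R$. For $k$ large enough that $\mu'(|v|\le k)>0$, put
$$
M_k=\int_{\{|v|\le k\}}e^{tv}\,d\mu',\qquad d\mu=M_k^{-1}\mathbf 1_{\{|v|\le k\}}e^{tv}\,d\mu'.
$$
Then $D=\mathrm{D_{KL}}(\mu\|\mu')=t\,\mathbb E_\mu v-\log M_k$ is finite, and (1) says that $|\mathbb E_\mu v|\le R\sqrt{2D}$. Therefore
$$
\log M_k\le|t|R\sqrt{2D}-D\le t^2R^2/2.
$$
Let $k\to\infty$ and use monotone convergence. ∎

### B.3 Proof of Theorem 5.1

*Proof.* Fix $j$ and $x$. We claim that
$$
\sum_{i=1}^nI^x(W;Z_i)\le K(x),\qquad\text{where } K(x)=\sum_{t=1}^T\frac{\eta_t^2}{2\sigma_t^2}\,\mathbb E^x\|G_t-H_t\|^2.\tag{6}
$$
We may assume $K(x)<\infty$.

Let $Q$ be the law of $(S,C,W_1,\dots,W_T)$ when $X'_j=x$ and the iteration uses $H_t$ in place of $G_t$. That iteration never reads $S$, so under $Q$ the sample $S\sim\mu^{\otimes n}$ is independent of $W$. The laws $P^x$ and $Q$ agree on $(S,C)$, and both have Gaussian transitions. Hence $\Lambda=dP^x/dQ$ is a product of ratios of Gaussian densities. It is positive, and under $P^x$,
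$$
\log\Lambda=\sum_{t=1}^T\frac{\|N_t-\eta_t(G_t-H_t)\|^2-\|N_t\|^2}{2\sigma_t^2}.
$$
Since $N_t$ is centred and independent of $G_t-H_t$, the variable $\log\Lambda$ is integrable with mean $K(x)$.

Under $P^x$ and given $Z_i=z$, the output $W$ has a positive bounded Lebesgue density $k_i(w|z)$, because its law is a mixture of Gaussians with covariance $\sigma_T^2\mathrm I_d$. Set
$$
p_i(w,z)=\frac{k_i(w|z)}{\int k_i(w|\tilde z)\,\mu(d\tilde z)}.
$$
This is the density of $P^x_{W,Z_i}$ with respect to $P^x_W\otimes\mu$, and $\int p_i(w,z)\,\mu(dz)=1$ for every $w$. With $\Pi=\prod_{i=1}^np_i(W,Z_i)$, independence under $Q$ gives
$$
\mathbb E^x[\Pi/\Lambda]=\mathbb E_Q\,\Pi=1.
$$
The inequality $1+u\le e^u$ at $u=\log(\Pi/\Lambda)$ reads
$$
\sum_{i=1}^n\log p_i(W,Z_i)\le\log\Lambda+\frac{\Pi}{\Lambda}-1.
$$
Each summand on the left has an integrable negative part and mean $I^x(W;Z_i)$. Taking $\mathbb E^x$ proves (6).

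Finally, (2), concavity of the square root and (6) give
$$
|\mathrm{Err}|\le\sqrt{2R^2\Big(\tfrac1n\,\mathbb EK(X'_j)+\mathrm{D_{KL}}(\mu\|\mu')\Big)},
$$
which is (3). ∎
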